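# On the Expressive Completeness of Modal Logics for Possibility in a Fuzzy Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic $QFL_2$ of qualitative possibility of fuzzy propositions embeds into the many-valued modal logic MVS5 once a variable is reserved for the possibility distribution. We ask whether every MVS5 sentence whose value is determined by the possibility measure can be written in $QFL_2$. Over $n$-valued Łukasiewicz logic it can, and nested modalities can always be avoided exactly when $n-1$ is 1 or a prime power. Over $[0,1]$ it cannot, and no family of unary MVS5-definable modalities is enough. Our main result is that one binary modality is enough over rational Łukasiewicz logic, that is, in the presence of division by integers. The translation is exact and turns modal depth $d$ into $2d$, which is optimal for this modality. Without division, no finite family of MVS5-definable modalities is enough.

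## 1 INTRODUCTION

A possibility distribution $\pi$ on a set of worlds gives each crisp proposition a degree of possibility, namely the supremum of $\pi$ over the worlds that satisfy it. For a fuzzy proposition $A$ there are competing definitions. The one in [Zadeh, 78] is $\Pi(A)=\sup_w \min(\pi(w),\|A\|_w)$. Another replaces the minimum by Łukasiewicz's strong conjunction $\&$.

In [Hájek et al., 94] the first definition is the basis of a comparative logic $QFL_2$ over finitely valued Łukasiewicz logic. That logic is faithfully interpreted in MVS5, the many-valued S5, by reading a new variable $p$ as $\pi$. The possibility of $A$ then becomes $\Diamond_pA=\Diamond(p\wedge A)$. The authors set aside the alternative $\Diamond_\&A=\Diamond(p\,\&\,A)$, whose dual violates axiom K, and they propose the real-valued case for later study.

Subsequent work has concentrated on axiomatization. Finite chains of values are treated in [Bou, Esteva & Godo, 15] and [Busaniche et al., 23], and $n$-valued events with real degrees of possibility in [Flaminio, Godo & Marchioni, 11]. For Gödel logic see [Bou et al., 16] and [Rodríguez et al., 22]. Each of these papers chooses its modalities and then finds their laws.

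Here we ask what is lost by such a choice. Call a sentence of MVS5 *possibilistic* if its value depends only on $\Pi$. The translations of $QFL_2$ sentences are possibilistic, and so is $\Diamond_\&q$. Is every possibilistic sentence equivalent to a translation? If not, which modalities are needed to express them all? As far as we know, this has not been asked before. The answers are as follows.

- Over $n$ values, $QFL_2$ expresses all possibilistic sentences with modal depth at most 2. Depth 1 suffices iff $n-1$ is 1 or a prime power (Theorem 4.1).
- Over $[0,1]$, neither of $\Diamond_p,\Diamond_\&$ defines the other, and all unary modalities together are insufficient (Theorem 6.2).
- Over $[0,1]$ with division connectives, the common generalization
$$M(A,B)=\Diamond((p\,\&\,A)\wedge B)$$
of $\Diamond_p$ and $\Diamond_\&$ expresses every possibilistic sentence. Depth $d$ becomes $2d$, and this is optimal (Theorems 5.1 and 6.4).
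- Over $[0,1]$ without division, no finite family of modalities is sufficient. An explicit infinite family expresses some power $F\&\cdots\&F$ of each possibilistic sentence $F$, though not always $F$ itself (Theorem 6.2, Corollary 5.4, Proposition 6.3).

The notion of expressive completeness comes from temporal logic [Kamp, 68], where there are also theorems excluding any finite basis [Hirshfeld & Rabinovich, 07]. The closest real-valued result we know is the van Benthem theorem of [Wild et al., 18]. It concerns first-order formulas on arbitrary fuzzy frames, uses Zadeh's connectives, and yields approximation by modal formulas. Its authors point out the difficulties caused by Łukasiewicz's connectives. We work on possibilistic frames only, but with Łukasiewicz's connectives and with exact equivalence.

Section 2 collects the propositional facts we need, and Section 3 introduces models and modalities. Section 4 settles the finitely valued case. The main theorem is proved in Section 5 and the lower bounds in Section 6. Some open questions close the paper.

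## 2 THE PROPOSITIONAL CALCULI AND THEIR FUNCTIONS

We use three calculi. In $L_n$, $n\ge2$, the set $Values$ is $\{0,1/(n-1),\dots,1\}$, and in $L_\infty$ it is $[0,1]$. Write $y^+=\max(y,0)$ and $y^\sharp=\min(y^+,1)$. The connectives $\neg,\to,\&,\wedge,\vee,\leftrightarrow$ are interpreted by $1-x$, $(1-x+y)^\sharp$, $(x+y-1)^+$, $\min$, $\max$ and $1-|x-y|$. The only primitive truth constants are $True$ and $False$. *Rational Łukasiewicz logic* $RL$ adds to $L_\infty$ a connective for $x\mapsto x/k$, for each integer $k\ge1$ [Gerla, 01].

A *PL function* is a continuous function with finitely many affine pieces, all with rational coefficients. We rely on the following known facts.

**(F1)** The formulas of $L_\infty$ define exactly the PL functions $[0,1]^m\to[0,1]$ with integer coefficients [McNaughton, 51]. Those of $RL$ define all PL functions $[0,1]^m\to[0,1]$, since $f=\sum_{i=0}^{k-1}(kf-i)^\sharp/k$.

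**(F2)** In $L_n$ each $x\in Values^m$ has a formula $E_x$, its maximal elementary conjunction, with value 1 at $x$ and 0 elsewhere. Consequently $f:Values^m\to Values$ is definable iff $f(x)$ always lies in the subalgebra generated by the coordinates of $x$. The subalgebras are the sets $S_k=\{0,1/k,\dots,1\}$ with $k$ dividing $n-1$.

**(F3)** A PL function on a cube is a maximum of minima of its affine pieces [Ovchinnikov, 02].

**(F4)** By Fourier–Motzkin elimination, a function that is first-order definable in $(\mathbb R,+,<,1)$ is affine, with rational coefficients, on each cell of a finite partition given by rational linear conditions. It need not be continuous. If real parameters are allowed, the same holds with real constant terms. In particular, maximizing a PL function on a cube over some of its arguments gives a PL function.

## 3 KRIPKE MODELS, POSSIBILISTIC SENTENCES, MODALITIES

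Let $Atom=\{q_1,\dots,q_m\}$ and $p\notin Atom$. A *model* is $K=\langle W,\Vdash,\pi\rangle$, where $\Vdash$ assigns to each world $w$ a tuple $x(w)\in Values^m$ of values of the atoms, and $\pi:W\to Values$ has supremum 1. MVS5 formulas are built from $Atom\cup\{p\}$ by the connectives of the chosen calculus and $\Diamond$, with
$$\|p\|_w=\pi(w),\qquad \|\Diamond A\|=\sup_w\|A\|_w .$$
A *sentence* is a formula in which every variable, including $p$, occurs only under $\Diamond$. The *depth* of a formula is its maximal nesting of $\Diamond$. Two sentences are *equivalent* if they have the same value in every model.

The possibility measure of $K$ is $\Pi(A)=\|\Diamond(p\wedge A)\|$, for propositional formulas $A$ over $Atom$.

**Definition 3.1** *A sentence is possibilistic if it has the same value in any two models with the same possibility measure.*

**Definition 3.2** *The hypograph $H(K)$ is the closure of*
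$$\{(s,x(w)) : w\in W,\ s\in Values,\ s\le\pi(w)\}\ \cup\ (\{0\}\times Values^m).$$

A hypograph $H$ is compact and is closed under decreasing $s$. We also regard it as a model, in which the world $(s,x)$ has possibility $s$ and gives the atoms the values $x$. The hypograph of this model is $H$ again.

Call a continuous function $g:Values^{1+m}\to Values$ a *kernel* if $g(s,x)$ is nondecreasing in $s$ and $g(0,x)=0$. Every kernel satisfies
$$\sup_w g(\pi(w),x(w))=\max_{H(K)}g. \tag{1}$$

**Lemma 3.3** *Two models have the same possibility measure iff they have the same hypograph.*

*Proof:* By (1), $H(K)$ determines $\Pi$, and every $(s,x)\in H(K)$ satisfies $\min(s,A(x))\le\Pi(A)$ for all $A$.

Suppose $(s,x)\notin H(K)$. There are $s'$ with $0\le s'<s$ and a neighbourhood $U$ of $x$ such that $x(w)\in U$ implies $\pi(w)\le s'$. By (F1) or (F2), some formula $A$ is 1 at $x$ and 0 outside $U$. Then $\Pi(A)\le s'<\min(s,A(x))$. So the inequalities above characterize $H(K)$. ∎

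**Definition 3.4** *A $k$-ary modality is a possibilistic sentence $\mu$ with atoms $q_1,\dots,q_k$. It is applied to formulas by substituting them for these atoms. It is simple if it is $\Diamond G$ for a propositional formula $G$ defining a kernel.*

*For a family $\mathcal M$ of modalities, $Form(\mathcal M)$ consists of the formulas built from atoms (not from $p$) by connectives and members of $\mathcal M$. The family is expressively complete if, for every finite $Atom$, each possibilistic sentence is equivalent to a sentence of $Form(\mathcal M)$.*

By (1) and Lemma 3.3, $\Diamond G$ is possibilistic whenever $G$ defines a kernel. Thus $\Diamond_p$, $\Diamond_\&$ and $M$ are simple modalities. Moreover $\Diamond_pB$ is equivalent to $M(True,B)$, and $\Diamond_\&A$ to $M(A,True)$.

The comparison $A\lhd B$ of $QFL_2$ is $\Diamond_pA\to\Diamond_pB$, and $\Diamond_pA$ is equivalent to $True\lhd A$. We therefore identify the language of $QFL_2$ with $Form(\Diamond_p)$. This does not affect depth.

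**Lemma 3.5** *Every sentence of $Form(\mathcal M)$ is possibilistic.*

*Proof:* We use induction. In $\mu(A_1,\dots,A_k)$, the formulas $A_i$ define a continuous map $f:Values^m\to Values^k$, which by hypothesis depends only on $H(K)$. The value of the sentence is that of $\mu$ in the model where $w$ carries the tuple $f(x(w))$. The hypograph of this model is the image of $H(K)$ under $(s,x)\mapsto(s,f(x))$, together with $\{0\}\times Values^k$. Lemma 3.3 concludes the proof. ∎

In lower bounds we may assume that a defining sentence has no atoms beyond those of the sentence defined, since other atoms can be replaced by $False$.

## 4 THE LOGIC $QFL_2$ WITH FINITELY MANY VALUES

Over $L_n$ there are finitely many hypographs, and $QFL_2$ tells them apart. The only difficulty is to produce the required value without truth constants.

**Theorem 4.1** *Over $L_n$, every possibilistic sentence is equivalent to a $QFL_2$ sentence of depth at most 2. If $n-1$ is 1 or a prime power, depth 1 suffices. Otherwise some $QFL_2$ sentence is equivalent to no $QFL_2$ sentence of depth at most 1.*

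*Proof:* Let $F$ be possibilistic and put $\tau(x)=\|\Diamond_pE_x\|$. The model whose worlds are the tuples $x$ with $\tau(x)>0$, with distribution $\tau$, has the same hypograph as the given model. Hence $\|F\|$ is determined by $\tau$. It also lies in the subalgebra generated by the coordinates of these tuples and by the numbers $\tau(x)$.

By (F2) there is a formula $G(q_1,\dots,q_m,y)$ whose value is the least positive element of the subalgebra generated by its arguments. Put
$$D_x=\Diamond_p\big(E_x\wedge G(q_1,\dots,q_m,\Diamond_pE_x)\big).$$
If $\tau(x)>0$ then $G(x,\tau(x))\le\tau(x)$, so $\|D_x\|=G(x,\tau(x))$. This element generates a subalgebra containing the coordinates of $x$. Thus the values of the sentences $\Diamond_pE_x$ and $D_x$ determine $\|F\|$ and generate a subalgebra containing it. By (F2), $F$ is equivalent to a propositional combination of these sentences. (Send the tuples of values that never occur to 0.)

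If $n-1$ is 1 or a prime power, use $\Diamond_p(E_x\wedge G(q_1,\dots,q_m,False))$ in place of $D_x$. Its value is $\min(\tau(x),1/k)$, where $x$ generates $S_k$. If $\tau(x)\ge1/k$, this value generates $S_k$. If $0<\tau(x)<1/k$, then $\tau(x)\notin S_k$. Since the subalgebras now form a chain, $\tau(x)$ generates one containing $S_k$. The argument concludes as before.

Finally, let primes $a<b$ divide $n-1$. Take one atom and two worlds, $(s,x)=(1,0)$ and $(1/b,1/a)$. Then $\Pi$ takes values in $\{0,1/b,1\}$, so all $QFL_2$ sentences of depth at most 1 take values in $S_b$. But $\|D_{1/a}\|=1/(ab)$. ∎

In particular, $\Diamond_\&$ is definable in $QFL_2$ for each $n$. The definitions necessarily grow with $n$.

**Proposition 4.2** *Over $L_n$, a $QFL_2$ sentence equivalent to $\Diamond_\&q$ has at least $n-1$ distinct subformulas of the form $\Diamond_pA$.*

*Proof:* Let $\epsilon=1/(n-1)$. In the model with worlds $(s,1-s)$, $s\in Values$, we have $\|\Diamond_\&q\|=0$. For $s<1$, adding the world $(s+\epsilon,1-s)$ changes this value.

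Take an innermost subformula $\Diamond_pA$ whose value changes, and let $v$ be its old value. The formula $A$ has the same value $a$ at the new world as at $(s,1-s)$. Hence $\min(s,a)\le v<\min(s+\epsilon,a)$, which forces $v=s$. So each $s<1$ is the value of one of these subformulas in the original model. ∎

## 5 A BINARY MODALITY AND ITS RELATION TO THE REAL-VALUED MVS5

From now on $Values=[0,1]$.

**Theorem 5.1** *(Expressive completeness). Over $RL$, every possibilistic sentence of depth $d$ is equivalent to a sentence of $Form(M)$ of depth at most $2d$.*

An example shows where the nesting comes from. The kernel of $M$ has only the slopes 0 and 1 in $s$, whereas $p\,\&\,(p\wedge q)$ also has slope 2. Nevertheless
$$\Diamond(p\,\&\,(p\wedge q))\quad\text{is equivalent to}\quad\Diamond_\&(q\wedge\Diamond_pq).$$
Indeed, let $c=\Pi(q)$. Every world $(s,x)$ has $\min(s,x)\le\min(c,x)$. If the inequality is strict, then $s<c$, and the world contributes at most $(2c-1)^+$ to the right-hand sentence. The left-hand sentence has at least that value.

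In general, a first round of modalities examines the points where the slope changes, and a second round uses the answer to find the exact value. Locating an optimum relative to the breakpoints before computing it is an idea familiar from parametric search [Megiddo, 79].

For the proof, a *term of rank $d$* is a function of $x\in[0,1]^m$ and of a hypograph $H$ of the form
$$a(x)=f(x,\|F_1\|_H,\dots,\|F_l\|_H),$$
where $f$ is a real-valued PL function and the $F_i$ are sentences of $Form(M)$ of depth at most $d$. It is a *constant* if it does not depend on $x$.

Terms of rank $d$ are closed under rational affine combinations, $\min$ and $\max$. By (F4) they are also closed under maximization over $x$. By (F1), a $[0,1]$-valued term of rank $d$ is defined by a formula of $Form(M)$ of depth at most $d$. If the term is a constant, replacing the unmodalized atoms by $False$ gives a sentence.

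**Lemma 5.2** *If $a,b$ are terms of rank $d$ and $k>0$ is rational, then $\max_{(s,x)\in H}\min(ks+a(x),b(x))$ is a constant of rank $d+1$.*

*Proof:* Dividing by $k$, we may assume $k=1$. Let $c=\max_{x\in[0,1]^m}\min(a(x),b(x))$, a constant of rank $d$. Since $H$ contains $\{0\}\times[0,1]^m$, the maximum we want is at least $c$.

Let $A$ and $B$ define $(1+a-c)^\sharp$ and $(b-c)^\sharp$. For $s\in[0,1]$ we claim that
$$(\min(s+a,b)-c)^+=\min((s+A-1)^+,B).$$
If $b\le c$, both sides vanish. If $b>c$, then $a\le c$ by the choice of $c$. Hence $(s+A-1)^+=(s+a-c)^+\le1$, and the equality follows. The maximum we want is therefore $c+\|M(A,B)\|$. ∎

**Lemma 5.3** *(Main Lemma) Let $k_1>\dots>k_r>k_{r+1}=0$ be rationals, let $a_1,\dots,a_{r+1}$ be terms of rank $d$, and put*
$$g(s,x)=\min_{1\le i\le r+1}(k_is+a_i(x)).$$
*Then $\max_Hg$ is a constant of rank $d+2$.*

*Proof:* If $r=0$, the maximum is $\max_xa_1(x)$. Assume $r\ge1$. We regard $g$ as defined for all real $s$, and often omit $x$. For $1\le j\le r$ put
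$$\sigma_j=\max_{i\le j}\ \min_{l>j}\ \frac{a_l-a_i}{k_i-k_l},\qquad b_j=g(\sigma_j).$$
These are terms of rank $d$. We have $s\ge\sigma_j$ iff $\min_{i\le j}(k_is+a_i)\ge\min_{l>j}(k_ls+a_l)$. Hence the slope of $g$ in $s$ is at least $k_j$ to the left of $\sigma_j$, and at most $k_{j+1}$ to its right. Everywhere it lies between 0 and $k_1$.

*First round.* By Lemma 5.2,
$$c=\max_{j\le r}\ \max_H\ \min\big(k_1(s-\sigma_j)+b_j,\ b_j\big)$$
is a constant of rank $d+1$. Each function maximized here lies below $g$, so $c\le\max_Hg$. Moreover,
$$\text{if }(s,x)\in H\text{ and }s\ge\sigma_j(x),\text{ then }b_j(x)\le c. \tag{2}$$

*Second round.* Put $\rho=\max_{i\le r}(c-a_i)/k_i$, a term of rank $d+1$. Then $\min_{i\le r}(k_i\rho+a_i)=c$, so $g(\rho)=c$ whenever $a_{r+1}\ge c$. We claim that on $H$
$$(g(s)-c)^+=\max_{j\le r}\ \big(\min(k_j(s-\rho),\ b_j-c)\big)^+. \tag{3}$$

For $\ge$, suppose the $j$-th expression on the right is positive, so that $s>\rho$ and $b_j>c$. Then $a_{r+1}\ge b_j>c$, whence $g(\rho)=c$. By (2), $s<\sigma_j$. So $g$ has slope at least $k_j$ on $[\rho,s]$, and $g(s)-c\ge k_j(s-\rho)$.

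For $\le$, suppose $g(s)>c$. Again $a_{r+1}>c$, so $g(\rho)=c$ and $\rho<s$. We have $s<\sigma_r$, since otherwise $g(s)=b_r\le c$ by (2). Let $j$ be least with $s<\sigma_j$. Then $g(s)-c\le b_j-c$.

Put $s'=\rho$ if $j=1$, and $s'=\max(\rho,\sigma_{j-1})$ otherwise. Then $\rho\le s'\le s$. Also $g(s')\le c$, using (2) for $j-1$ when $j>1$. The slope of $g$ on $[s',s]$ is at most $k_j$, so
$$g(s)-c\le k_j(s-s')\le k_j(s-\rho).$$
This proves (3).

Since $c\le\max_Hg$, we obtain
$$\max_Hg=c+\max_{j\le r}\Big(\max_H\min(k_j(s-\rho),\ b_j-c)\Big)^+ ,$$
which has rank $d+2$ by Lemma 5.2. ∎

*Proof of Theorem 5.1:* We show by induction that for every MVS5 sentence $F$ of depth at most $d$, possibilistic or not, $\|F\|_H$ is a constant of rank $2d$. Only the case $F=\Diamond D$ needs an argument.

The value of $D$ at $(s,x)\in H$ is a PL function of $s$, of $x$, and of the values of sentences of depth at most $d-1$. By (F3) and the induction hypothesis, it is a maximum of finitely many functions
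$$h(s,x)=\min_i(k_is+a_i(x)),$$
where the $a_i$ are terms of rank $2d-2$ and the $k_i$ are rationals of any sign. It suffices to treat one such $h$.

By (F4), $b(x)=\max_{0\le s\le1}h(s,x)$ is a term of rank $2d-2$. Let $g$ be the minimum of $b$ and of those $k_is+a_i$ with $k_i>0$. Clearly $h\le g$ on $H$.

Conversely, let $(s,x)\in H$, and let $s^*\in[0,1]$ satisfy $h(s^*,x)=b(x)$. If $s^*\le s$, then $(s^*,x)\in H$ and $h(s^*,x)\ge g(s,x)$. If $s^*>s$, then for $k_i\le0$ we have $k_is+a_i\ge k_is^*+a_i\ge b$, so $h(s,x)\ge g(s,x)$.

Therefore $\max_Hh=\max_Hg$. Merge the lines of $g$ with equal slopes by taking the minimum of their terms. The Main Lemma then shows that this maximum has rank $2d$, completing the induction.

We thus obtain a sentence $F'$ of $Form(M)$, of depth at most $2d$, that agrees with $F$ on all hypographs. If $F$ is possibilistic, Lemmas 3.3 and 3.5 give
$$\|F\|_K=\|F\|_{H(K)}=\|F'\|_{H(K)}=\|F'\|_K$$
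for every model $K$. ∎

We now remove division, at the price of infinitely many modalities. For $k\ge1$, let $M_k$ be the simple $(k+1)$-ary modality over $L_\infty$ with kernel $\min((ks-x_1-\dots-x_k)^+,x_{k+1})$. Write $F^N$ for the strong conjunction of $N$ copies of $F$. It has value 1 in the same models as $F$.

**Corollary 5.4** *Over $L_\infty$, for every possibilistic sentence $F$ there is $N\ge1$ such that $F^N$ is equivalent to a sentence of $Form(\{M_k:k\ge1\})$.*

*Proof:* Call *integral* any PL function, with integer coefficients, of $x$ and of the values of sentences of this language. By (F1), the language defines all $[0,1]$-valued integral functions. The property of having an integral positive integer multiple is preserved by the connectives of $RL$, since denominators can be cleared.

It is also preserved by $M$. Suppose $kA$ and $kB$ are integral, and let $c=\|M(A,B)\|$. For $0\le i<k$ put $z_i=\min(k,\,k+i-kA)$. Then
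$$(kc-i)^\sharp=\sup_w\min\big((k\pi-z_i)^+,\ (kB-i)^\sharp\big),\qquad z_i=\sum_{l=0}^{k-1}(z_i-l)^\sharp .$$
So $(kc-i)^\sharp$ is the value of a sentence beginning with $M_k$, and $kc=\sum_{i<k}(kc-i)^\sharp$ is integral.

By Theorem 5.1, some $N\|F\|$ is therefore integral, and so is $\|F^N\|=(N\|F\|-N+1)^+$. ∎

## 6 THE NEED FOR TWO ARGUMENTS, FOR DIVISION AND FOR NESTING

Let $\Diamond D$ be a subformula of a $k$-ary modality $\mu$. The value of $D$ is a PL function $t(s,a,\bar c)$ of the value $s$ of $p$, the values $a\in[0,1]^k$ of the atoms, and the values $\bar c$ of the maximal modal subformulas of $D$. We call
$$\varphi(a,\bar c,v)=\inf\big(\{s\in[0,1]:t(s,a,\bar c)>v\}\cup\{1\}\big)$$
a *threshold* of $\mu$. A modality has finitely many thresholds, and (F4) applies to each.

**Lemma 6.1** *Let $G$ define a kernel $g$ with $g(1,x)=0$ for some $x$, and put*
$$\theta(x)=\inf(\{s:g(s,x)>0\}\cup\{1\}).$$
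*Suppose a sentence $F$ of $Form(\mathcal M)$ has value 0 in the same models as $\Diamond G$. Then $\theta$ is the minimum of finitely many functions*
$$x\mapsto\varphi(f_1(x),\dots,f_k(x),\bar c,v).$$
*Here $\varphi$ is a threshold of a $k$-ary member of $\mathcal M$, the numbers $\bar c,v$ are fixed, and each $f_i$ is defined by a propositional formula with some arguments fixed at real values.*

*Proof:* The set $H=\{(s,x):g(s,x)=0\}$ is a model, and $\|F\|_H=0$. Read $F$ as an MVS5 sentence. For each subformula $\Diamond D$, fix the modal subformulas of $D$ at their values in $H$, so that $D$ becomes a function of $(s,x)$. Let $U_D$ be the set where this function exceeds $\|\Diamond D\|_H$. It is disjoint from $H$.

Adding any $y\notin H$ as a new world changes the value of $F$. If $\Diamond D$ is an innermost subformula whose value changes, then $y\in U_D$. Hence the sets $U_D$ have union $\{g>0\}$.

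Each $\Diamond D$ arises from a subformula of a member of $\mathcal M$ by substituting formulas in which $p$ occurs only under $\Diamond$. Taking infima in $s$ gives the claim. ∎

**Theorem 6.2**

*(a) Over $L_\infty$ or $RL$, no family of unary modalities expresses $M(q_1,q_2)$. In particular $QFL_2$ is not expressively complete.*

*(b) Over $L_\infty$ or $RL$, neither of $\Diamond_p,\Diamond_\&$ expresses the other.*

*(c) Over $L_\infty$, no finite family of modalities, of any arities, is expressively complete.*

*In each case it is impossible even to obtain a sentence with value 0 in the same models as the missing one.*

*Proof:* (a) Here $\theta(x_1,x_2)=1-x_1$ if $x_2>0$, and $\theta(x_1,0)=1$. Lemma 6.1 would give $\theta=\min_i\varphi_i\circ f_i$, with each $f_i$ continuous and each $\varphi_i$ a piecewise affine function of one variable with values in $[0,1]$.

Fix $x_1\in(0,1)$. For some $i$ we have $\varphi_i(f_i(x_1,\epsilon))=1-x_1$ for arbitrarily small $\epsilon>0$, while $\varphi_i(f_i(x_1,0))=1$. So $1-x_1$ is a one-sided limit of $\varphi_i$ at a discontinuity. There are only finitely many such limits, a contradiction.

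(b) The threshold of $\Diamond_p$ is $v$ if $a>v$, and 1 otherwise. A finite minimum of its instances has finite range, unlike the function $\theta(x)=1-x$ belonging to $\Diamond_\&q$.

The threshold of $\Diamond_\&$ is $\min(1,1+v-a)$, which is continuous. But the function belonging to $\Diamond_pq$ has $\theta(0)=1$ and $\theta(x)=0$ for $x>0$.

(c) Let $N$ be a common denominator of the coefficients of all thresholds of the family. Use one atom. The functions $f_i$ of Lemma 6.1 have integer slopes. Hence, outside a finite set, $\theta$ must be locally affine with slope in $\frac1N\mathbb Z$. But the kernel $\min(((N+1)s-x)^+,\,1-x)$ is definable in $L_\infty$, and it has $\theta(x)=x/(N+1)$ for $x<1$. ∎

Taking negations, (c) shows that no finite family can replace the $M_k$ in Corollary 5.4. Nor can the exponent be dropped.

**Proposition 6.3** *Over $L_\infty$, the family of all simple modalities is not expressively complete.*

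*Proof:* For $i=1,2$ let $C_i=q_i\wedge(q_i\to p)$ and $B_i=\Diamond C_i$. Put
$$F=(B_1\,\&\,\neg B_2)\wedge(B_2\,\&\,B_2).$$
The formula $C_i\&C_i$ defines a kernel, so $\Pi$ determines $(2\|B_i\|-1)^+$, that is, $\max(\|B_i\|,\frac12)$. If $\|B_2\|\le\frac12$ then $\|F\|=0$. Otherwise these two maxima determine $\|F\|$. Thus $F$ is possibilistic.

For small $\lambda>0$ consider the model with the three worlds
$$(s,x_1,x_2)=(1,0,0),\quad(4\lambda,\tfrac12+2\lambda,0),\quad(4\lambda,0,\tfrac12+\lambda).$$
Here $\|B_1\|=\frac12+2\lambda$ and $\|B_2\|=\frac12+\lambda$, so $\|F\|=\lambda$.

We claim that each sentence built from simple modalities has, for all sufficiently small $\lambda$, the value $j+2l\lambda$ with fixed integers $j,l$. Connectives preserve this form by (F1).

Consider an application of a simple modality. At the first world, the value of the kernel has the required form. At either of the others it is $j+2l\lambda+hu$ for small $\lambda$, where $u$ is $\frac12+2\lambda$ or $\frac12+\lambda$ and $h$ is an integer. This value tends to 0 with $\lambda$, because kernels vanish at $s=0$. Hence $h$ is even, and the value has the required form. So does the maximum over the three worlds.

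The claim follows, and $\|F\|=\lambda$ is not of this form. ∎

It remains to show that both rounds of the Main Lemma are needed at every level.

**Theorem 6.4** *For each $d\ge1$ there is a possibilistic $L_\infty$ sentence of depth $d$ that is equivalent to no sentence of $Form(M)$ over $RL$ of depth less than $2d$.*

*Proof:* Use atoms $q,q',e_1,\dots,e_d$. Put $F_0=False$ and
$$F_j=\Diamond\big(p\,\&\,(p\wedge q)\,\&\,(q'\leftrightarrow F_{j-1})\,\&\,e_j\big).$$
These sentences are built from a simple modality, so they are possibilistic. Let $F'$ be a sentence of $Form(M)$ of depth at most $2d-1$. We construct a model separating $F'$ from $F_d$.

The model is a disjoint union of subsets $W_1,\dots,W_d$ of the cube $C=[0,1]^3$. At $(s,x,x')\in W_j$ the variables $p,q,q'$ have the values $s,x,x'$, the atom $e_j$ is 1, and the other $e_i$ are 0. With $\gamma=\|F_{j-1}\|$, the value $\|F_j\|$ is the supremum on $W_j$ of
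$$g(s,x,x')=(s+\min(s,x)-1-|x'-\gamma|)^+ .$$
It therefore depends only on $W_1,\dots,W_j$.

Let $V_l$ be the rational linear span of 1 and of the current values of the subformulas $M(A,B)$ of $F'$ of depth at most $l$. We start with all $W_j=C$ and shrink these sets in turn, so that after step $j$
$$\|F_j\|\notin V_{2j-1}. \tag{4}$$
Since $\|F'\|\in V_{2d-1}$, this will prove the theorem.

Consider step $j$, and put $C_c=\{y\in C:g(y)\le c\}$. To each subformula $M(A,B)$ associate the function $t$ on $C$ giving the value of $(p\,\&\,A)\wedge B$ on the $j$-th part.

*Subformulas of depth at most $2j-2$.* There are none if $j=1$. Otherwise each associated $t$ is affine on finitely many polytopes covering $C$. These are defined by inequalities with rational coefficients and with constant terms in $V_{2j-3}$. So $t$ attains its maximum at a vertex with coordinates in $V_{2j-3}$. By (4) for $j-1$, this vertex has $x'\ne\gamma$, and thus $g<1$ there.

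Choose $c_0\in(0,1)$ such that $C_{c_0}$ contains these finitely many vertices. By induction on depth, replacing $W_j$ by any subset of $C$ containing $C_{c_0}$ preserves the values of all these subformulas.

*Subformulas of depth $2j-1$.* Their functions $t_i$ are consequently unaffected by such a replacement. Each $t_i$ has only the slopes 0 and 1 in $s$. Put $v_i(c)=\max_{C_c}t_i$. By (F4), all the $v_i$ are affine on some open interval $I\subseteq(c_0,1)$.

Fix $x$ with $2x-1\in I$, and write $g(s)$ and $t_i(s)$ for the values at $(s,x,\gamma)$. Choose $\delta>0$ so small that $[x-\delta,x+\delta]$ lies in $[0,1]$ and is mapped into $I$ by $g$, and that all $t_i$ are affine on $[x,x+\delta]$. On $[x-\delta,x+\delta]$ the function $g$ has slope 2 to the left of $x$ and slope 1 to the right. By the definition of $v_i$,
$$t_i(s)\le v_i(g(s)). \tag{5}$$

Suppose $t_i$ has slope 1 on $[x,x+\delta]$. If (5) were an equality throughout this interval, then $v_i$ would have slope 1 on $I$. It would follow that
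$$t_i(x-\delta)\le v_i(g(x)-2\delta)=t_i(x)-2\delta,$$
which is impossible. Both sides of (5) are affine on $[x,x+\delta]$, so (5) is strict at the midpoint $s_0=x+\delta/2$.

Put $c=g(s_0)$. For all $s>s_0$ close enough to $s_0$ we have $t_i(s)\le v_i(c)$ for every $i$. This holds by strictness if $t_i$ has slope 1 on $[x,x+\delta]$, and by (5) if it has slope 0.

For such an $s$, let $W_j=C_c\cup\{(s,x,\gamma)\}$. This set contains $(1,0,0)$, so the distribution is still normalized. The values of the subformulas of depth at most $2j-1$ do not depend on $s$, and hence neither does the countable set $V_{2j-1}$. On the other hand, $\|F_j\|=s+x-1$. We can therefore choose $s$ so that (4) holds. ∎

## 7 CONCLUDING REMARKS AND FUTURE WORK

We have compared what a possibility measure determines, within MVS5, with what modalities for possibility can state. With finitely many values, Zadeh's modality states all of it. With real values, a second argument is indispensable, and in rational Łukasiewicz logic the modality $M$ is sufficient. We leave the following questions open.

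(1) Is it decidable whether a given real-valued possibilistic sentence is equivalent to a sentence of $QFL_2$? Lemma 6.1 supplies a necessary condition for a class of sentences of depth 1.

(2) Our translation uses max–min normal forms and eliminates variables, so it may be large. How much more succinct than $Form(M)$ is the possibilistic part of MVS5?

(3) The Main Lemma uses the fact that a sentence has the same value at every world. This fails for general many-valued accessibility relations. Does the corresponding fragment have a finite basis on such frames?
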